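# ROUGH SHIFTS AND THE COMPLEXITY OF PRIMAL-DUAL ACTIVE SET PATH-FOLLOWING FOR OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of linear solves needed by Moreau–Yosida path-following with primal-dual active set steps is studied for scalar second order obstacle problems. It is shown to depend decisively on the shift parameter of the regularization. With zero shift, there is a problem with $C^\infty$ data on which every rule for the path parameter, started from the unconstrained minimizer, needs at least $\varepsilon^{-1/2}$ steps, up to logarithms, to reach accuracy $\varepsilon$. An explicit continuous function is then constructed whose suitably scaled use as the shift reduces the count to $O(\log^2(1/\varepsilon)(\log\log(1/\varepsilon))^2)$, with no change to the Newton step. This holds for every problem with an $H^1$ obstacle and a bounded multiplier, in any dimension and for bounded measurable coefficients. Neither strict complementarity nor regularity of the free boundary is required. For the finite difference Laplacian in dimension at least two and bounded multipliers, random shifts give accuracy $O(h^2\log^2(1/h))$ in $O(\log^2(1/h))$ steps with high probability.

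**Key words.** semismooth Newton methods, path-following methods, active set strategy, obstacle problem, iteration complexity, dither

**AMS subject classifications.** 49M15, 65K15, 65Y20, 90C33

## 1. Introduction

Primal-dual active set methods for the obstacle problem are commonly applied to a regularized optimality system. For an elliptic operator $A$, a load $f$, and the constraint $y\le\psi$, this system reads

$$
Ay+\lambda=f,\qquad \lambda=\max\big(0,\bar\lambda+\gamma(y-\psi)\big). \tag{1}
$$

It contains a scalar $\gamma>0$, which has to be driven to infinity, and a fixed function $\bar\lambda\ge0$, called the shift. A semismooth Newton step for (1) takes $y$ to the solution $y_+$ of

$$
Ay_++\chi_{\mathcal A}\big(\bar\lambda+\gamma(y_+-\psi)\big)=f,\qquad
\mathcal A=\{\bar\lambda+\gamma(y-\psi)>0\}. \tag{2}
$$

Ito and Kunisch [10] proved global and locally superlinear convergence for fixed $\gamma$. Hintermüller and Kunisch [8] asked how $\gamma$ should be controlled so that the whole process is efficient. They analyzed the path of solutions of (1), derived update rules from a model of its value function, and proved convergence when every problem on the path is solved exactly. In their work the shift serves to make the path feasible, and their experiments mostly favor $\bar\lambda=0$. A bound on the total number of steps (2) was left open.

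The local theory of semismooth Newton methods [7, 9] does not supply such a bound, because it does not say how the region of fast convergence depends on $\gamma$. Monotone Newton iterations along an exterior penalty path were studied earlier in [13]. Without regularization, the iteration count of the active set method grows under mesh refinement [12]. The rates in [11] for Bregman proximal methods count nonlinear subproblems. For symmetric M-matrices of order $N$, the best bound known to us for an interior point method is $\tilde O(N^{1/3}\log(1/\varepsilon))$ steps [15]. A nearly linear time algorithm for graph Laplacians is given in [3]; it rests on recursive graph sparsification rather than on Newton steps.

We show that the question of [8] has a negative answer for $\bar\lambda=0$, and a positive one for a suitable shift. Here $A$ is a scalar second order operator in divergence form, the iteration starts from the unconstrained minimizer, and errors are measured in the maximum norm.

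- For $\bar\lambda=0$ there is a single problem for the Laplacian, with $C^\infty$ data, on which every sequence of $\gamma$-values needs at least $c\,\varepsilon^{-1/2}|\log\varepsilon|^{-4}$ steps (Theorem 5.3).
- There is an explicit continuous function $\sigma$, independent of the problem and of $\varepsilon$, with the following property. Let $\psi\in H^1(\Omega)$, let the multiplier be bounded, and let $\bar\lambda$ be $\sigma$ scaled by the size of the data. Then a prescribed sequence of $\gamma$-values, with one step (2) for each, reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ steps (Theorem 5.1). Unbounded multipliers are treated in Corollary 5.2, where the scaling depends on the target accuracy.
- The contraction estimate behind this result fails, already for the Laplacian, if the shift is Hölder continuous at even one point (Proposition 4.4).
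- For the finite difference Laplacian in dimension $n\ge2$ and bounded multipliers, independent random values of the shift give accuracy $O(h^2\log^2(1/h))$ in $O(\log^2(1/h))$ steps with high probability (Theorem 6.1 and Corollary 6.2).

To our knowledge these are the first polylogarithmic bounds for the iteration (2) that need no information on the contact set. The method keeps its scalar parameter, its zero-one active sets, and its full steps.

The mechanism can be described formally. If $\bar\lambda$ oscillates rapidly, then $A^{-1}$ sees only the local average of $\max(0,\bar\lambda+t)$, and it sees $\chi_{\mathcal A}$ only through the local density of $\mathcal A$. If the values of $\bar\lambda$ have an exponential tail, then a small uniform change of $t$ alters this density by a factor close to one, even where the density is tiny. The maximum principle converts this relative stability into a contraction estimate.

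Several ingredients are classical. Smoothing a nonlinearity by a fast signal is known in control theory as dither [16]. Smooth approximations of the max-function were generated from probability densities in [2]. Finely distributed constraints give rise to zero order terms in homogenization [4]. The relative stability of Hessians of exponential type is exploited in [1, 5].

All counts refer to exact linear solves. The constants are not optimized, and we report no numerical experiments. The proofs need the maximum principle, so they do not cover state constrained control problems.

Section 2 fixes the setting, and section 3 gives maximum norm estimates for the path. The shift is constructed in section 4. The upper and lower bounds for path-following are proved in section 5, and section 6 treats discretized problems.

## 2. Problem statement and regularization

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let

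$$
a(v,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}v_{x_i}w_{x_j}+d\,vw\Big),
$$

where $(a_{ij})$ is symmetric, bounded, measurable, and uniformly positive definite, and $0\le d\in L^\infty(\Omega)$. The associated operator is $A:H^1(\Omega)\to H^{-1}(\Omega)$. Inverses always refer to homogeneous Dirichlet conditions. Given $f\in H^{-1}(\Omega)$ and $\psi\in H^1(\Omega)$ with $\psi|_{\partial\Omega}\ge0$, we consider

$$
\min\ \tfrac12a(y,y)-\langle f,y\rangle\quad\text{over }y\in H^1_0(\Omega)\text{ with }y\le\psi. \tag{P}
$$

Its solution is $y^*$, and its multiplier is $\lambda^*=f-Ay^*\ge0$. We write $\|\cdot\|$ for the norm of $L^\infty(\Omega)$ and set

$$
\hat y=A^{-1}f,\qquad T=\|A^{-1}1\|.
$$

The unique solution of (1) with $y\in H_0^1(\Omega)$ is denoted by $(y_\gamma,\lambda_\gamma)$, and by $(y^0_\gamma,\lambda^0_\gamma)$ when $\bar\lambda=0$.

The method under study is Algorithm B of [8], with an opportunity to update $\gamma$ after each step.

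**ALGORITHM PF.**

- (i) Fix $\bar\lambda\ge0$, choose $\gamma_0>0$, and set $y_0=\hat y$, $k=0$.
- (ii) Determine $\mathcal A_{k+1}=\{\bar\lambda+\gamma_k(y_k-\psi)>0\}$.
- (iii) Find $y_{k+1}\in H_0^1(\Omega)$ with $Ay_{k+1}+\lambda_{k+1}=f$, where $\lambda_{k+1}=\chi_{\mathcal A_{k+1}}(\bar\lambda+\gamma_k(y_{k+1}-\psi))$.
- (iv) Choose $\gamma_{k+1}>0$, increase $k$ by one, and return to (ii).

Inner iterations correspond to $\gamma_{k+1}=\gamma_k$. Thus $k$ counts all linear solves after the computation of $\hat y$.

For the upper bounds we use numbers $M>0$ and $\Gamma\in(0,\infty]$ such that

$$
\|\lambda^0_\Gamma\|\le M,\qquad |\nabla(\hat y-\psi)|_{L^2}\le M, \tag{H}
$$

with the convention $(y^0_\infty,\lambda^0_\infty)=(y^*,\lambda^*)$. The main case is $\Gamma=\infty$. Then (H) holds for some $M$ precisely when $\lambda^*\in L^\infty(\Omega)$. By the Lewy–Stampacchia inequality [14], the bound $\|\lambda^*\|\le M$ follows from $f-A\psi\le M$, which can be checked from the data. Dividing $f$, $\psi$, and $\bar\lambda$ by $M$ divides all iterates by $M$, so in proofs we take $M=1$.

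We shall use the following comparison principle. Let $\Phi(x,t)$ be nondecreasing and uniformly Lipschitz in $t$, with $\Phi(\cdot,0)$ bounded. If $v,w\in H^1(\Omega)$ satisfy $v\le w$ on $\partial\Omega$ and

$$
Av+\Phi(\cdot,\gamma(v-\psi))\le Aw+\Phi(\cdot,\gamma(w-\psi)),
$$

then $v\le w$. This follows by testing with $(v-w)^+$.

For $0\le V\in L^\infty(\Omega)$ put $G_V=(A+V)^{-1}$. Since $A1\ge0$, comparison gives

$$
G_VV\le1,\qquad 0\le G_Vz\le G_Wz\quad\text{if }z\ge0\text{ and }V\ge W\ge0. \tag{3}
$$

For arbitrary $V,W\ge0$ we have $G_Vz=G_Wz+G_V((W-V)G_Wz)$. Therefore

$$
\|G_Vz\|\le(2+\|G_VW\|)\,\|G_Wz\|,\qquad\text{in particular}\quad\|G_Vz\|\le2\|A^{-1}z\|. \tag{4}
$$

**LEMMA 2.1.** *There is $C=C(a,\Omega)$ such that $\|A^{-1}z\|\le C|z|_{H^{-1}}^{1/(n+1)}$ whenever $\|z\|\le2$.*

*Proof.* Let $p=n+1$. Stampacchia's estimate [6, Theorem 8.16] gives $\|A^{-1}w\|\le C|w|_{L^p}$ for $w\in L^p(\Omega)$. Put $v=A^{-1}z$. Then $\|v\|\le2T$ and $|v|_{L^2}\le C|z|_{H^{-1}}$, so $|v|_{L^p}\le C|z|_{H^{-1}}^{2/p}$. For every constant $K>0$ we have $v=G_Kz+KG_Kv$. By (3),

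$$
\|v\|\le 2/K+K\big\|A^{-1}|v|\big\|\le 2/K+CK|z|_{H^{-1}}^{2/p}.
$$

For $z\ne0$ choose $K=|z|_{H^{-1}}^{-1/p}$. $\square$

## 3. The primal-dual path in the maximum norm

With a view to section 6 we consider the slightly more general equation

$$
Ay_\gamma+\lambda_\gamma=f,\qquad\lambda_\gamma=\Phi(\cdot,\gamma(y_\gamma-\psi)), \tag{5}
$$

where $\Phi$ is nondecreasing and $1$-Lipschitz in $t$ and satisfies

$$
t^+\le\Phi(x,t)\le(t+2)^+. \tag{6}
$$

This includes (1) for any shift with $0\le\bar\lambda\le2$.

**PROPOSITION 3.1.** *Assume (H) with $M=1$, and let $0<\gamma\le\gamma'\le\Gamma$ be finite. The solutions of (5) satisfy*

- (a) *$\gamma(y_\gamma-\psi)\le2$ and $0\le\lambda_\gamma\le4$;*
- (b) *$\|y_\gamma-y^*\|\le2/\gamma$ and $\|y_\gamma-\hat y\|\le4T$;*
- (c) *$\|y_\gamma-y_{\gamma'}\|\le2(1/\gamma-1/\gamma')$;*
- (d) *$|\nabla(y_\gamma-\psi)|_{L^2}\le C(a,\Omega)$.*

*Proof.* (a) We have $y^0_\Gamma\le\psi+1/\Gamma$, and $\lambda^0_\Gamma$ vanishes a.e. on $\{y^0_\Gamma<\psi\}$. On the complement of this set, (6) gives

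$$
\Phi(\cdot,\gamma(y^0_\Gamma-\psi)+1)\ge1\ge\lambda^0_\Gamma.
$$

Hence $y^0_\Gamma+1/\gamma$ is a supersolution of (5), and $\gamma(y_\gamma-\psi)\le\gamma/\Gamma+1\le2$. The bound on $\lambda_\gamma$ follows from (6).

(b) The function $y^*-2/\gamma$ is a subsolution of (5), because the nonlinear term vanishes for it. So $y_\gamma\ge y^*-2/\gamma$.

Next, $w=y_\gamma-2/\gamma$ satisfies $Aw\le f$ and $w\le\psi$. Let $v=(w-y^*)^+\in H^1_0(\Omega)$. Then $y^*+v$ is admissible in (P), so that

$$
a(y^*,v)\ge\langle f,v\rangle\ge a(w,v).
$$

Thus $a(v,v)\le0$, and $w\le y^*$. The second estimate follows from $\hat y-y_\gamma=A^{-1}\lambda_\gamma$ and (a).

(c) Set $\kappa=\gamma'/\gamma$, $\delta=2(1/\gamma-1/\gamma')$, and $t=\gamma(y_\gamma-\psi)$. Then

$$
\gamma'(y_\gamma\pm\delta-\psi)=t+(\kappa-1)(t\pm2).
$$

With the minus sign this is at most $t$, by (a). With the plus sign it is at least $t$ wherever $t\ge-2$, and elsewhere $\Phi(\cdot,t)=0$. So $y_\gamma-\delta$ is a subsolution and $y_\gamma+\delta$ is a supersolution for the parameter $\gamma'$.

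(d) Use $y_\gamma-\psi=\hat y-\psi-A^{-1}\lambda_\gamma$, together with (H) and (a). $\square$

## 4. Rough shifts

By Proposition 3.1(c), multiplying $\gamma$ by $1+\theta$ moves the path by $O(\theta/\gamma)$. We therefore look for a shift that makes (2) contract on a ball of radius $\theta/\gamma$, with $\theta$ as large as possible.

### 4.1. A contraction criterion

The next lemma holds for any bounded shift. Its reference point $\bar y$ need not lie on the path.

**LEMMA 4.1.** *Let $\bar y\in H^1_0(\Omega)$ and $g=\bar\lambda+\gamma(\bar y-\psi)$, and suppose that $r=A\bar y+g^+-f$ is bounded. For $\theta\ge0$ define*

$$
S=\{g>\theta\},\qquad B=\{|g|\le\theta\},\qquad Q(\theta)=\gamma\,\|G_{\gamma\chi_S}\chi_B\|. \tag{7}
$$

*Then $Q$ is nondecreasing. If $\gamma\|y-\bar y\|\le\theta$, then the step (2) satisfies $\mathcal A\supset S$ and*

$$
\gamma\|y_+-\bar y\|\le\theta\,Q(\theta)+\gamma\|G_{\gamma\chi_{\mathcal A}}r\|. \tag{8}
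$$

*Proof.* As $\theta$ increases, $B$ grows and $S$ shrinks, so $Q$ is nondecreasing by (3). The hypothesis on $y$ gives $S\subset\mathcal A\subset S\cup B$. Consequently $0\le g^+-\chi_{\mathcal A}g\le\theta\chi_B$. From (2) and the definition of $r$,

$$
(A+\gamma\chi_{\mathcal A})(y_+-\bar y)=g^+-\chi_{\mathcal A}g-r.
$$

Now (8) follows from (3). $\square$

The points of $B$ are those which the step may misclassify, while the points of $S$ are certain to be active. We shall arrange that $B$ is locally much thinner than $S$, whatever the data.

### 4.2. Construction of the shift

For $j\ge1$ let $q_j=2^{2^j}$ and

$$
\omega_j(s)=\min\Big\{1,\ \frac{-\log(2\operatorname{dist}(s,\mathbb Z))}{\log q_j}\Big\},\qquad s\in\mathbb R,
$$

with the value $1$ at the integers. This function is $1$-periodic, takes values in $[0,1]$, and has Lipschitz constant at most $2q_j$. For $0\le\tau<1$ the set $\{\omega_j>\tau\}$ is an arc of length $q_j^{-\tau}$ in $\mathbb R/\mathbb Z$. Define

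$$
\sigma(x)=\sum_{j=1}^\infty\frac{\omega_j(q_j^2x_1)}{j(j+1)}. \tag{9}
$$

The series converges uniformly, so $\sigma$ is continuous, and $0\le\sigma\le1$. We use the shifts

$$
\bar\lambda=M(b+\rho\sigma),\qquad b\in[0,1],\quad\rho\in(0,1]. \tag{10}
$$

If $b=1$ and (H) holds with $\Gamma=\infty$, then $y^*$ is a supersolution of (1). In that case $y_\gamma\le y^*\le\psi$, and the path is feasible. If $b=0$ and $\rho$ is small, then $\bar\lambda$ is uniformly close to the infeasible choice of [8]. In this subsection and in section 5.1, constants depend only on $a$, $\Omega$, and $\rho$.

**PROPOSITION 4.2.** *Assume (H) with $M=1$, and let $\bar\lambda$ be given by (10). Define $Q$ by (7) with $\bar y=y_\gamma$, and set*

$$
\theta_j=\frac{\rho}{24\,j(j+1)2^j},\qquad\beta=\frac1{4(n+1)}.
$$

*There is $C_1\ge1$ such that $Q(\theta_j)\le\frac18+C_1\gamma q_j^{-\beta}$ for all $j\ge1$ and $0<\gamma\le\min(\Gamma,q_j)$.*

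*Proof.* Write $q=q_j$, $\theta=\theta_j$, $\alpha_i=\rho/(i(i+1))$, and $\alpha=\alpha_j$. We split $g$ into a slow and a fast part, $g(x)=t(x)+P(q^2x_1)$, where

$$
t=b+\sum_{i<j}\alpha_i\omega_i(q_i^2x_1)+\gamma(y_\gamma-\psi),\qquad
P(s)=\sum_{i\ge j}\alpha_i\omega_i(q_i^2s/q^2).
$$

The function $P$ is continuous and $1$-periodic. Since $q_i^3\le q^{3/2}$ for $i<j$, Proposition 3.1(d) gives

$$
|t_{x_1}|_{L^2}\le C(q^{3/2}+\gamma)\le Cq^{3/2}. \tag{11}
$$

*Step 1: the distribution of $P$.* Let

$$
m(\tau)=\operatorname{meas}\{s\in[0,1):P(s)>\tau\},\qquad E(\tau)=\min(1,q^{-\tau/\alpha}).
$$

For every real $\tau$, the set $\{\alpha\omega_j>\tau\}$ is an arc, possibly empty or the whole circle. Its length differs from $E(\tau)$ by at most $1/q$.

The remainder $R=P-\alpha\omega_j$ has period $q^{-2}$. Hence $m(\tau)$ is the average over $s$ of the fraction of the points $s+l/q^2$, $0\le l<q^2$, that lie in the arc $\{\alpha\omega_j>\tau-R(s)\}$. This fraction differs from the length of the arc by at most $q^{-2}$. With $\bar E(\tau)=\int_0^1E(\tau-R(s))\,ds$ we obtain

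$$
|m-\bar E|\le2/q,\qquad \bar E(\tau-4\theta)\le\tfrac98\bar E(\tau). \tag{12}
$$

The second inequality holds because $E(\tau-4\theta)\le q^{4\theta/\alpha}E(\tau)$ and $q^{4\theta/\alpha}=2^{1/6}<9/8$.

*Step 2: comparison of $B$ and $S$ in the mean.* Choose $H\in C^1(\mathbb R)$ equal to $0$ on $(-\infty,-2\theta]$, to $1$ on $[-\theta,\theta]$, and to $-1/8$ on $[2\theta,\infty)$. Let it be monotone on the two remaining intervals, with $|H'|\le2/\theta$. Then

$$
\chi_B\le\tfrac18\chi_S+H(g). \tag{13}
$$

Put $\bar H(\tau)=\int_0^1H(\tau+P(s))\,ds$. Since $H\le\chi_{(-2\theta,\infty)}-\frac98\chi_{(2\theta,\infty)}$, it follows from (12) that

$$
\bar H(\tau)\le m(-\tau-2\theta)-\tfrac98m(-\tau+2\theta)\le5/q\qquad\text{for all }\tau. \tag{14}
$$

*Step 3: the oscillating part.* Let $z=H(g)-\bar H(t)$, so that $\|z\|\le2$. The function

$$
K(s,\tau)=\int_0^s\big(H(\tau+P(s'))-\bar H(\tau)\big)\,ds'
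$$

is of class $C^1$ and $1$-periodic in $s$. It satisfies $|K|\le2$, $|K_s|\le2$, and $|K_\tau|\le4/\theta$. By the chain rule,

$$
z=q^{-2}\,\partial_{x_1}\big[K(q^2x_1,t)\big]-q^{-2}K_\tau(q^2x_1,t)\,t_{x_1}.
$$

Using (11) and $\theta^{-1}\le Cq^{1/4}$, we find $|z|_{H^{-1}}\le Cq^{-1/4}$. Lemma 2.1 then yields $\|A^{-1}z\|\le Cq^{-\beta}$.

Finally, apply $\gamma G_{\gamma\chi_S}$ to (13) and write $H(g)=\bar H(t)+z$. By (3), (4), and (14),

$$
Q(\theta)\le\tfrac18+5\gamma T/q+2\gamma\|A^{-1}z\|\le\tfrac18+C_1\gamma q^{-\beta}.\qquad\square
$$

From now on we use the abbreviation

$$
\ell(\gamma)=\log(16+\gamma)\,\big(\log\log(16+\gamma)\big)^2 .
$$

This function is increasing and at least $1$. Logarithmic differentiation shows that $\ell(\kappa\gamma)\le\kappa^2\ell(\gamma)$ for $\kappa\ge1$.

**THEOREM 4.3.** *Assume (H) and (10). There is $c_0=c_0(a,\Omega,\rho)\in(0,1]$ such that, for every finite $\gamma\in(0,\Gamma]$, the step (2) satisfies*

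$$
\|y_+-y_\gamma\|\le\tfrac14\|y-y_\gamma\|\qquad\text{whenever}\qquad\|y-y_\gamma\|\le\frac{c_0M}{\gamma\,\ell(\gamma)}.
$$

*Proof.* Let $M=1$, and let $j\ge1$ be the least index with $q_j^\beta\ge8C_1\gamma$. Then $\gamma\le q_j$, and Proposition 4.2 gives $Q(\theta_j)\le1/4$. Minimality of $j$ implies $2^j\le C\log(16+\gamma)$. Hence $\theta_j\ge c_0/\ell(\gamma)$ for a suitable $c_0$. Now apply Lemma 4.1 with $\bar y=y_\gamma$, $r=0$, and $\theta=\gamma\|y-y_\gamma\|\le\theta_j$. $\square$

### 4.3. Necessity of roughness

The radius in Theorem 4.3 is limited by the oscillation of the shift on balls of radius comparable to $\gamma^{-1/2}$.

**PROPOSITION 4.4.** *Let $A=-\Delta$, $0\le\bar\lambda\le2$, $0<\theta\le1$, and $\gamma\ge2\operatorname{meas}(\Omega)$. Suppose that $\bar\lambda$ oscillates by at most $\theta/8$ on some ball $U\subset\Omega$ of radius $2\sqrt{6n/\gamma}$. Then there are data satisfying (H) with $M=1$, $\Gamma=\infty$, and a function $y\in H_0^1(\Omega)$ such that*

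$$
\|y-y_\gamma\|=\theta/\gamma,\qquad\|y_+-y_\gamma\|\ge\theta/(2\gamma).
$$

*Proof.* Let $U'$ be the concentric ball of half the radius, with center $x_0$. Let $\zeta$ equal $1$ on $U'$ and $0$ outside $U$, and let it be radially linear in between. With $m=\operatorname{ess\,inf}_U\bar\lambda$, choose

$$
f=0,\qquad\gamma\psi=(m+\tfrac78\theta)\zeta+3(1-\zeta),\qquad y=\theta\zeta/\gamma.
$$

Then $y^*=\hat y=0$, $\lambda^*=0$, and $|\nabla\psi|_{L^2}\le1$. Moreover $g=\bar\lambda-\gamma\psi\le0$ in $\Omega$, so $y_\gamma=0$.

On $U'$ we have $-\frac78\theta\le g\le-\frac34\theta$, and thus $U'\subset\mathcal A$. The equation $(-\Delta+\gamma\chi_{\mathcal A})y_+=-\chi_{\mathcal A}g$ gives $y_+\ge0$ in $\Omega$ and $(-\Delta+\gamma)y_+\ge\frac34\theta$ in $U'$. Comparison in $U'$ shows that

$$
\gamma y_+\ge\frac{3\theta}4\Big(1-\frac{\gamma|x-x_0|^2+2n}{6n}\Big).
$$

The right-hand side equals $\theta/2$ at $x_0$. $\square$

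If $\bar\lambda$ is Hölder continuous with exponent $s$ at one point of $\Omega$, the proposition applies with $\theta=C\gamma^{-s/2}$ for large $\gamma$. The conclusion of Theorem 4.3 is therefore false for every such shift.

## 5. Path-following algorithms

### 5.1. Path-following with a rough shift

We now combine the contraction estimate with the bound on the speed of the path.

**THEOREM 5.1.** *Assume (H), and let $\bar\lambda$ be given by (10). There are $c,C>0$, depending only on $a$, $\Omega$, and $\rho$, with the following properties. If*

$$
0<\gamma_0\le\min(c,\Gamma),\qquad
\gamma_k\le\gamma_{k+1}\le\min\Big\{\Gamma,\ \Big(1+\frac c{\ell(\gamma_k)}\Big)\gamma_k\Big\}, \tag{15}
$$

*then the iterates of Algorithm PF satisfy*

$$
\|y_{k+1}-y^*\|\le3M/\gamma_k\qquad\text{for all }k\ge0. \tag{16}
$$

*If $\Gamma=\infty$, then also $|y_{k+1}-y^*|_{H^1_0}\le CM\gamma_k^{-1/2}$. If in addition the largest values allowed by (15) are chosen, then $\|y_k-y^*\|\le\varepsilon$ for every $\varepsilon>0$ and all*

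$$
k\ge C\log^2(16+M/\varepsilon)\,\big(\log\log(16+M/\varepsilon)\big)^2. \tag{17}
$$

*Proof.* Let $M=1$, $\theta(\gamma)=c_0/\ell(\gamma)$, and $c=\min\{c_0/8,\ c_0/(4T\ell(1))\}$. We show by induction that

$$
\gamma_k\|y_k-y_{\gamma_k}\|\le\theta(\gamma_k). \tag{18}
$$

For $k=0$, Proposition 3.1(b) bounds the left-hand side by $4Tc\le\theta(1)\le\theta(\gamma_0)$.

Suppose that (18) holds for $k$. Theorem 4.3 gives

$$
\gamma_k\|y_{k+1}-y_{\gamma_k}\|\le\theta(\gamma_k)/4. \tag{19}
$$

Let $\kappa=\gamma_{k+1}/\gamma_k$. Then $\kappa\le5/4$ and $2(\kappa-1)\le\theta(\gamma_k)/4$. By Proposition 3.1(c),

$$
\gamma_{k+1}\|y_{k+1}-y_{\gamma_{k+1}}\|
\le\frac\kappa4\theta(\gamma_k)+2(\kappa-1)
\le\frac9{16}\theta(\gamma_k)
\le\frac9{16}\kappa^2\theta(\gamma_{k+1})\le\theta(\gamma_{k+1}).
$$

This proves (18). Estimate (16) follows from (19) and Proposition 3.1(b).

On $\mathcal A_{k+1}$ we have $-1\le\bar\lambda+\gamma_k(y_{\gamma_k}-\psi)\le4$, by (18) and Proposition 3.1(a). With (19) this gives $\|\lambda_{k+1}\|\le5$. For $\Gamma=\infty$ we conclude that

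$$
a(y_{k+1}-y^*,y_{k+1}-y^*)=(\lambda^*-\lambda_{k+1},y_{k+1}-y^*)\le18\operatorname{meas}(\Omega)/\gamma_k.
$$

Finally, fix a finite $\bar\gamma\le\Gamma$ and choose the largest values in (15). Each update before $\bar\gamma$ is reached either reaches it or increases $\log\gamma_k$ by at least $c/(2\ell(\bar\gamma))$. So $\bar\gamma$ is reached after at most $C\ell(\bar\gamma)\log(16+\bar\gamma)$ updates. The choice $\bar\gamma=3/\varepsilon$ gives (17). $\square$

For $\Gamma=\infty$, neither the shift nor the sequence $\{\gamma_k\}$ depends on $\varepsilon$, and the data enter only through the factor $M$ in (10).

Finite values of $\Gamma$ cover multipliers that are unbounded or are only measures. In that case the algorithm competes with an exact solve on the infeasible path.

**COROLLARY 5.2.** *Let $16\le\Gamma<\infty$, and suppose that $\|y^0_\Gamma-y^*\|\le\delta$ for some $\delta>0$. Use the shift (10) with $M=\max\{\Gamma\delta,|\nabla(\hat y-\psi)|_{L^2}\}$ and the largest values in (15). After at most $C\log^2\Gamma\,(\log\log\Gamma)^2$ steps,*

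$$
\|y_k-y^*\|\le3\max\big\{\delta,\ |\nabla(\hat y-\psi)|_{L^2}/\Gamma\big\}.
$$

*Proof.* Since $y^*\le\psi$, we have $\lambda^0_\Gamma=\Gamma(y^0_\Gamma-\psi)^+\le\Gamma\delta$, so (H) holds. Apply (16) and the last paragraph of the preceding proof with $\bar\gamma=\Gamma$. $\square$

Thus the step count keeps the order (17) in $\varepsilon$ whenever the infeasible path converges uniformly at some algebraic rate. The amplitude of the shift then depends on $\varepsilon$.

### 5.2. Path-following without a shift

The next result allows arbitrary parameter sequences. They may be nonmonotone, and they may be chosen with knowledge of the solution. In particular it covers the infeasible exact and inexact strategies of [8].

**THEOREM 5.3.** *Let $\Omega=(0,1)^n$, $A=-\Delta$, $\psi=0$, and $\bar\lambda=0$. There are $f\in C^\infty(\bar\Omega)$ with $\|\lambda^*\|\le1$ and constants $c,\varepsilon_0>0$ such that the following holds. For every sequence of positive numbers $\gamma_k$ and every $\varepsilon\in(0,\varepsilon_0)$, an iterate of Algorithm PF can satisfy $\|y_k-y^*\|\le\varepsilon$ only if*

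$$
k\ge c\,\varepsilon^{-1/2}|\log\varepsilon|^{-4}.
$$

The proof exhibits a wrongly active region that small values of $\gamma$ cannot release at all, and that large values release only slowly.

*Proof.* Let $d=(n-1)\pi^2$ and $Dw=-w''+dw$ on $(0,1)$. Fix $x_0\in(0,1/8)$ so small that $x^{-4}-2x^{-3}-d\ge1$ on $(0,x_0]$. Choose $u\in C^1[0,1]$, smooth on $[0,\frac12]$ and positive on $(0,\frac12)$, with

$$
u=e^{-1/x}\ \text{ on }(0,x_0],\qquad u''-du=1\ \text{ on }[\tfrac12-x_0,\tfrac12),\qquad u=0\ \text{ on }[\tfrac12,1].
$$

Then $F=-Du+\chi_{(1/2,1)}$ belongs to $C^\infty[0,1]$. It satisfies $F\ge u$ on $(0,x_0]$ and $F=1$ on $[\frac12-x_0,1]$.

Put $\varphi=\prod_{i\ge2}\sin(\pi x_i)$ and $f=F(x_1)\varphi$. Then $y^*=-u(x_1)\varphi$ and $\lambda^*=\chi_{(1/2,1)}(x_1)\varphi$. The iterates have the form $y_k=w_k(x_1)\varphi$, where $w_k\in H_0^1(0,1)$ and

$$
Dw_0=F,\qquad Dw_{k+1}+\gamma_k\chi_{\{w_k>0\}}w_{k+1}=F.
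$$

Consequently the inequality

$$
Dw+\gamma w^+\ge F \tag{20}
$$

holds for $w=w_0$ with any $\gamma>0$, and for $w=w_{k+1}$ with any $\gamma\ge\gamma_k$. Since $-u$ satisfies the reverse inequality, $w_k\ge-u$ for all $k$.

In what follows $s\in(0,x_0)$ is sufficiently small, $\eta=u'(s)=u(s)/s^2$, and $\tilde\gamma=c_1/\eta$. The constant $c_1>0$ is fixed in Step 1. All constants are independent of $s$.

*Step 1: if $w\in H^1_0(0,1)$ satisfies (20) with $\gamma=\tilde\gamma$, then $w>0$ on $(0,s)$.*

Let $p$ solve $Dp=0$ with $p(s)=u(s)$ and $p'(s)=u'(s)$. On $[s,1]$ both $p$ and $p'$ are positive and at most $C\eta$. The function $v=u-p$ has zero Cauchy data at $s$, and $v''-dv=F>0$ on $(s,x_0]$. Hence $v>0$ there. For small $s$ we also have $v>0$ on $[x_0,\frac12-x_0]$, whereas $v(\frac12)<0$.

Let $\xi\in(\frac12-x_0,\frac12)$ be the first zero of $v$ to the right of $s$. We have $u(\xi)=p(\xi)\le C\eta$ and $u'(\xi)^2=2u(\xi)+du(\xi)^2$. Therefore $|v'(\xi)|\le C\sqrt\eta$.

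Let $z\ge0$ solve $Dz+\tilde\gamma z=1$ on $(\xi,1)$ with zero boundary values. With $\mu=\sqrt{\tilde\gamma+d}$,

$$
z'(\xi)=\mu^{-1}\tanh(\mu(1-\xi)/2)\ge C^{-1}\tilde\gamma^{-1/2},
$$

provided that $\tilde\gamma\ge1$. Fix $c_1$ so small that this gives $z'(\xi)\ge|v'(\xi)|$.

Define $W=0$ on $[0,s]$, $W=-v$ on $[s,\xi]$, and $W=z$ on $[\xi,1]$. On each of the three intervals, $DW+\tilde\gamma W^+\le F$. The derivative $W'$ is continuous at $s$ and has a nonnegative jump at $\xi$. So the inequality holds in $H^{-1}(0,1)$, and comparison gives $w\ge W$.

In particular $w\ge0$ on $[0,s]$. There (20) reads $Dw+\tilde\gamma w\ge F>0$, and it follows that $w>0$ on $(0,s)$.

*Step 2: let $\delta=2\tilde\gamma^{-1/2}\log\tilde\gamma$ and $t\in[s/2,s]$. If $w_k>0$ on $(0,t)$, then $w_{k+1}>0$ on $(0,t-\delta)$.*

For $\gamma_k\le\tilde\gamma$ this follows from Step 1. Otherwise put $\mu=\sqrt{\gamma_k+d}$ and $\delta'=3\mu^{-1}\log\mu\le\delta$. Since $\delta$ is exponentially small in $1/s$, we have $t-2\delta'>0$ and $m:=u(t-2\delta')\ge u(t)/2$.

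The function $w=w_{k+1}$ solves $-w''+\mu^2w=F$ on $(0,t)$. On $(t-2\delta',t)$ the right-hand side is at least $m$, and $w\ge-u(t)\ge-2m$ at both end points. Comparison and $\cosh(\mu\delta')\ge\mu^3/2$ give

$$
w(t-\delta')\ge\frac m{\mu^2}\Big(1-\frac{1+2\mu^2}{\cosh(\mu\delta')}\Big)>0.
$$

Since $w(0)=0$ and $F>0$ on $(0,t)$, it follows that $w>0$ on $(0,t-\delta')$.

*Step 3: counting.* By Step 1, $w_0>0$ on $(0,s)$. By Step 2 and induction, $w_k>0$ on $(0,s-k\delta)$ as long as $k\delta\le s^2$. For these $k$,

$$
\|y_k-y^*\|\ge u(s-s^2)\ge e^{-2}u(s).
$$

Choose $s$ with $e^{-2}u(s)=2\varepsilon$. Up to constant factors, $s$ equals $|\log\varepsilon|^{-1}$, $\tilde\gamma$ equals $\varepsilon^{-1}|\log\varepsilon|^{-2}$, and $\delta$ equals $\varepsilon^{1/2}|\log\varepsilon|^2$. Accuracy $\varepsilon$ thus requires $k>s^2/\delta\ge c\,\varepsilon^{-1/2}|\log\varepsilon|^{-4}$. $\square$

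*Remark* 5.1. This example satisfies (H) with $\Gamma=\infty$. By Theorem 5.1 with $b=0$, a continuous shift of arbitrarily small fixed amplitude makes its step count polylogarithmic in $1/\varepsilon$. We do not claim Theorem 5.3 for smooth nonzero shifts. For these, Proposition 4.4 only excludes the contraction estimate.

## 6. Discretized problems and random shifts

A grid cannot resolve the function (9). We show that independent random values at the nodes are an adequate substitute, up to a value of $\gamma$ determined by the discrete Green function.

Let $A\in\mathbb R^{N\times N}$, $N\ge2$, be a nonsingular M-matrix with $A\mathbf 1\ge0$. Symmetry is not needed. Let $(y^*,\lambda^*)$ solve

$$
Ay+\lambda=f,\qquad\lambda\ge0,\qquad y\le\psi,\qquad\lambda^\top(y-\psi)=0.
$$

Algorithm PF is read componentwise, and $\|\cdot\|$ is the maximum norm. Choose numbers $T$ and $\Lambda$ with

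$$
\|A^{-1}\mathbf 1\|\le T,\qquad\max_{i,j}(A^{-1})_{ij}\le\Lambda,\qquad\Lambda\le T\le N\Lambda. \tag{21}
$$

The exact values always satisfy the last condition.

Every principal submatrix of $A$ has a nonnegative inverse. Restricting to the indices at which a claimed inequality fails therefore proves the comparison principle. The same argument shows that $Aw\le f$ and $w\le\psi$ imply $w\le y^*$. Consequently (3), (4), Lemma 4.1, and Proposition 3.1(a)–(c) remain valid, the latter under the sole assumption $\|\lambda^*\|\le1$ on the data.

Equation (5) is also solvable. Indeed, the map $y\mapsto G_\gamma(f+\gamma y-\Phi(\gamma(y-\psi)))$ is componentwise Lipschitz with the nonnegative matrix $\gamma G_\gamma$, whose spectral radius is less than one.

**THEOREM 6.1.** *There is an absolute constant $c>0$ with the following property. Let $A$ be as above, $M>0$, $\|\lambda^*\|\le M$, $b\in[0,1]$, $\delta\in(0,\frac12]$, and $L=\log(N/\delta)$. Draw independent standard exponential variables $\xi_i$ once, and set*

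$$
\bar\lambda_i=M\big(b+\min(1,\xi_i/L)\big),\qquad\Gamma=\frac c{L\Lambda},
$$

$$
\gamma_0=\frac c{LT},\qquad\gamma_{k+1}=\min\{\Gamma,(1+c/L)\gamma_k\}.
$$

*The first index $K$ with $\gamma_K=\Gamma$ satisfies $K\le1+2c^{-1}L\log N$. With probability at least $1-\delta$, the iterates of Algorithm PF satisfy*

$$
\|y_{k+1}-y^*\|\le3M/\gamma_k\qquad\text{for }0\le k\le K.
$$

*Proof.* The bound on $K$ follows from $\Gamma/\gamma_0\le N$. Let $M=1$, $\theta=1/(20L)$, $\eta=1/700$, and $c\le\eta$.

The iterates and the path both depend on the random shift, so we compare them with a deterministic path. Let $\bar y_\gamma$ solve (5) with $\Phi(t)=\mathbb E(\bar\lambda_1+t)^+$, which satisfies (6). Fix $\gamma\le\Gamma$, and use the notation of Lemma 4.1 with $\bar y=\bar y_\gamma$. The components of $g$ are independent, and $r=g^+-\mathbb Eg^+$.

*Step 1: concentration.* Set

$$
u_i=-L\big(b+\gamma(\bar y_\gamma-\psi)_i\big),\qquad p_i=\exp\big(-(u_i+\tfrac1{20})^+\big),\qquad V=\gamma p.
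$$

Then $Lg_i=\min(\xi_i,L)-u_i$. Hence

$$
p_i-e^{-L}\le\mathbb P(g_i>\theta)\le p_i,\qquad
\mathbb P(g_i\ge-\theta)\le e^{1/10}p_i\le\tfrac98p_i. \tag{22}
$$

Consider the three nonnegative random vectors

$$
Y^1=\chi_S,\qquad Y^2=\chi_B,\qquad Y^3=Lg^+-(-u)^+,
$$

and let $X^l=Y^l-\mathbb EY^l$. Note that $X^3=Lr$ and $Y_i^3\le(\xi_i-u_i^+)^+$. In all three cases $\mathbb E(Y_i^l)^m\le2\,m!\,p_i$ for every integer $m\ge1$. Summing the exponential series gives

$$
\mathbb E\exp(sX^l_i)\le\exp(4p_is^2)\qquad\text{for }|s|\le\tfrac12 .
$$

The matrix $W=\gamma G_V$ is deterministic. By (3), its entries lie in $[0,\gamma\Lambda]$, and $\sum_jW_{ij}p_j\le1$. Independence now yields

$$
\mathbb E\exp\Big(\frac{s\,(WX^l)_i}{\gamma\Lambda}\Big)\le\exp\Big(\frac{4s^2}{\gamma\Lambda}\Big)\qquad\text{for }|s|\le\tfrac12.
$$

Use Markov's inequality with $s=\pm\eta/8$, and recall that $\gamma\Lambda\le c/L$. It follows that

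$$
\gamma\|G_VX^l\|\le\eta\qquad(l=1,2,3), \tag{23}
$$

except on an event of probability at most $6N\exp(-\eta^2L/(16c))$.

There are $K+1\le4L^2/c$ values $\gamma_k$, and $N=\delta e^L$. So (23) holds for all of them, except with probability at most

$$
24\,\delta\,L^2c^{-1}\exp\big(L-\eta^2L/(16c)\big).
$$

Since $L\ge1$, this is at most $\delta$ if $c$ is a sufficiently small absolute constant. From now on we assume (23).

*Step 2: a bound for all possible active sets.* By (21), $\gamma Te^{-L}\le cNe^{-L}\le\eta$. Let $\kappa=\|G_{\gamma\chi_S}V\|$. For every index set $\mathcal A\supset S$, estimates (3), (4), and (23) give

$$
\gamma\|G_{\gamma\chi_{\mathcal A}}X^l\|\le(2+\kappa)\eta. \tag{24}
$$

By (22) we have $V\le\gamma(\chi_S-X^1+e^{-L})$. Applying $G_{\gamma\chi_S}$, we obtain $\kappa\le1+(2+\kappa)\eta+\eta$. Hence $\kappa\le2$, and the right-hand side of (24) is at most $4\eta$.

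Again by (22), $\mathbb E\chi_B\le\frac18\mathbb E\chi_S+2e^{-L}$, that is,

$$
\chi_B\le\tfrac18\chi_S-\tfrac18X^1+X^2+2e^{-L}.
$$

Therefore $Q(\theta)\le\frac18+7\eta$. Since $r=20\theta X^3$, Lemma 4.1 shows that $\gamma\|y-\bar y_\gamma\|\le\theta$ implies

$$
\gamma\|y_+-\bar y_\gamma\|\le(\tfrac18+87\eta)\theta\le\theta/4. \tag{25}
$$

This holds for all such $y$ simultaneously, including those that depend on the shift.

*Step 3: following the path.* Proposition 3.1(b) gives $\gamma_0\|y_0-\bar y_{\gamma_0}\|\le4c/L\le\theta$. If $\gamma_k\|y_k-\bar y_{\gamma_k}\|\le\theta$, then (25) and Proposition 3.1(c) give

$$
\gamma_{k+1}\|y_{k+1}-\bar y_{\gamma_{k+1}}\|\le(1+c/L)\theta/4+2c/L\le\theta.
$$

So (25) applies in every step. Together with $\|\bar y_{\gamma_k}-y^*\|\le2/\gamma_k$, it proves the assertion. $\square$

**COROLLARY 6.2.** *Let $A$ be the $(2n+1)$-point discretization of $-\Delta$ on $(0,1)^n$ with Dirichlet conditions, where $n\ge2$ and $h\le1/4$. Suppose that $\|\lambda^*\|\le M$, and use the method of Theorem 6.1 with $\delta=h$ and the exact values in (21). With probability at least $1-h$, after $O(\log^2(1/h))$ steps the distance to the discrete solution satisfies*

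$$
\|y_k-y^*\|\le
\begin{cases}CMh^2\log^2(1/h),&n=2,\\ CMh^2\log(1/h),&n\ge3.\end{cases}
$$

*The constants depend only on $n$.*

*Proof.* The normalized eigenvectors of $A$ are products of sines, indexed by $m\in\{1,\dots,1/h-1\}^n$. Their entries are bounded in modulus by $(2h)^{n/2}$, and the eigenvalues are at least $4|m|^2$. Thus $\Lambda\le(2h)^n\sum_m(4|m|^2)^{-1}$. This is $O(h^2\log(1/h))$ for $n=2$ and $O(h^2)$ for $n\ge3$. Finally, $L=O(\log(1/h))$ and $3M/\Gamma=3ML\Lambda/c$. $\square$

At a contact node the sign pattern of $A$ gives $\lambda^*_i\le(f-A\psi)_i$. Hence $M$ can be chosen independently of $h$ when the load is bounded and $\psi\in C^{1,1}(\bar\Omega)$ is nonnegative on $\partial\Omega$. The accuracy in Corollary 6.2 is then the consistency order of the stencil, up to logarithms. Theorem 6.1 makes no assertion for $\gamma>\Gamma$, and in particular none about exact identification of the discrete contact set.

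## REFERENCES

[1] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010), pp. 384–414.

[2] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[3] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, in Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021.

[4] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 45–93.

[5] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, in Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.

[6] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer-Verlag, Berlin, 1983.

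[7] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[8] M. Hintermüller and K. Kunisch, *Path-following methods for a class of constrained minimization problems in function space*, SIAM J. Optim., 17 (2006), pp. 159–187.

[9] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program., 101 (2004), pp. 151–184.

[10] K. Ito and K. Kunisch, *Semismooth Newton methods for variational inequalities of the first kind*, M2AN Math. Model. Numer. Anal., 37 (2003), pp. 41–62.

[11] B. Keith, H. Qin, and N. Reyes Rivas, *Analysis of Bregman proximal point for the obstacle problem*, preprint, arXiv:2609.23007, 2026.

[12] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, preprint, arXiv:2607.26622, 2026.

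[13] D. E. Stewart and S. J. Wright, *Monotone convergent methods for a variational inequality*, in Proc. Centre Math. Appl. 33, Australian National University, Canberra.

[14] G. M. Troianiello, *Elliptic Differential Equations and Obstacle Problems*, Plenum Press, New York, 1987.

[15] A. Vladu, *Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices*, preprint, arXiv:2504.20619, 2025.

[16] G. Zames and N. A. Shneydor, *Dither in nonlinear systems*, IEEE Trans. Automat. Control, 21 (1976), pp. 660–667.
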